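# Averaging Data Dependencies with Random Leaders

Claude

*Autonomous unpublished manuscript*

**Abstract**

The probabilistic dependency *pdep* measures how well one discrete field predicts another. Piatetsky-Shapiro and Matheus, with a proof by Rotem, gave its expected value when the predicted field is permuted uniformly at random. In this paper we prove their formula, for every table with at least two rows, by choosing a random leader in each group of rows and counting the rows that disagree with their leader. The proof involves no calculation with the frequencies of either field.

## 1 Introduction

A field with many distinct values can appear to predict another field well purely by chance. Piatetsky-Shapiro and Matheus (1993) measured this effect exactly. Let a table have $N \ge 2$ rows, let $X$ take $K$ distinct values, and permute the $Y$ values uniformly at random. Their main theorem says that the expected prediction error $1-pdep(X,Y)$ is $(N-K)/(N-1)$ times the error $1-pdep(Y)$ made without knowing $X$. It is the basis of the corrected measure $\mu^+$, recommended by Parciak et al (2023) and used for dependency discovery by Wan and Han (2026).

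Several methods are available for such expectations. Rotem's proof finds the hypergeometric distribution of each cell of the frequency table and sums it using three binomial identities. Related null expectations occur in categorical analysis of variance (Light and Margolin 1971) and in work on the bias of the Gini gain (Dobra and Gehrke 2001). A shorter method averages over pairs of rows. It is standard for permutation statistics (Mantel 1967; see Berry and Mielke 1985 for Goodman and Kruskal's $\tau$). Rizzo and Székely (2010, Section 3.1) give a concise version for independent samples. Carried over to permutations, this is the simplest earlier proof we know. It still weights the pairs in each group by the reciprocal of the group size, counts them, and finds that the sizes drop out.

In this paper we remove that calculation. We pick a random *leader* for each value of $X$ and predict that every row has the same $Y$ as its leader. The $K$ leaders are never wrong, and after permutation the other $N-K$ rows are all equally likely to be wrong. Without $X$ there is one leader and $N-1$ other rows. This gives the ratio $(N-K)/(N-1)$.

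The ingredients have precedents. Reading *pdep* as the success rate of a random guess goes back to Goodman and Kruskal (1954). The symmetry between pairs of rows is the one used in the pair method. Expressing the dispersion of a cluster as the expected cost of a uniformly chosen center is a step in the analysis of k-means++ (Arthur and Vassilvitskii 2007). Our contribution is to use such centers to obtain the randomization formula, an argument we have not seen elsewhere.

## 2 The Dependency Measure

Consider a table with $N$ rows and two discrete fields $X$ and $Y$. A *group* is the set of all rows having one of the $K$ values of $X$ that occur in the table.

> **Definition 1.** Choose a row $R$ uniformly from the table, and then a row $S$ uniformly from the group of $R$, with $S=R$ allowed. Then
> $$pdep(X,Y)=p(R.Y=S.Y).$$
> We write $pdep(Y)$ for the same probability when all rows form one group.

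This is the measure in the original theorem. To check, let $x_i$, $y_j$ and $n_{ij}$ count the rows with $X=i$, with $Y=j$, and with both. Row $R$ has values $(i,j)$ with probability $n_{ij}/N$, and $S$ then agrees with it with probability $n_{ij}/x_i$. Thus

$$pdep(X,Y)=\frac1N\sum_{i,j}\frac{n_{ij}^2}{x_i},\qquad pdep(Y)=\sum_j\frac{y_j^2}{N^2}, \tag{1}$$

which are equations (3) and (1) of Piatetsky-Shapiro and Matheus (1993). The proof works directly from Definition 1.

### 2.1 Mean of *pdep* under randomization

*Randomization* leaves the $X$ column fixed and rearranges the $Y$ column by one of the $N!$ permutations, chosen uniformly. It does not change $pdep(Y)$.

**Theorem 1 (Piatetsky-Rotem-Shapiro).** For every table with $N\ge2$ rows and $K$ distinct values of $X$, the expected value under randomization is

$$E[pdep(X,Y)]=pdep(Y)+\frac{K-1}{N-1}\,\bigl(1-pdep(Y)\bigr). \tag{2}$$

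This is Theorem 2 of the original paper. Appendix A.1 contains the complete proof.

If $Y$ is not constant, the Goodman-Kruskal measure is $\tau(X,Y)=(pdep(X,Y)-pdep(Y))/(1-pdep(Y))$. Rearranging (2) recovers the original corollary.

**Corollary 1.1.** If $Y$ is not constant, then under randomization

$$E[\tau(X,Y)]=\frac{K-1}{N-1}. \tag{3}$$

## 3 Comparison with Pair Counting

To show what is saved, we write out the pair method in the present setting. Let $G_i$ be the group with $X=i$, and let $q$ be the probability that two different rows disagree on $Y$ after randomization. One first expands the error as a weighted sum over ordered pairs:

$$N\bigl(1-pdep(X,Y)\bigr)=\sum_{i=1}^K\frac1{x_i}\sum_{r,s\in G_i}\mathbf 1[r.Y\ne s.Y].$$

One then discards the diagonal, counts the remaining pairs in each group, cancels the weights, and adds over the groups. The expected value is

$$\sum_{i=1}^K\frac{x_i(x_i-1)}{x_i}\,q=\sum_{i=1}^K(x_i-1)\,q=(N-K)\,q.$$

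Finally, $q$ is found from the $y_j$ or from the case of one group.

The leader proof keeps the symmetry that defines $q$, and uses the one-group case to eliminate it. It replaces both displayed calculations with one random choice. For every choice of leaders there are exactly $N-K$ comparisons between different rows, each of weight one, so no pairs need to be counted and no weights need to cancel.

The pair method is already short, and the gain over it lies in having less to calculate rather than in length. The leaders also explain a feature that the original authors pointed out: the answer depends on $X$ only through $K$. A group has one leader, whatever its size.

## 4 Summary

We have proved the expected-value formula for *pdep* under randomization for all tables with $N\ge2$ rows. The proof averages one count in two orders. It identifies $N-K$ and $N-1$ as the numbers of rows that are not leaders, with and without the field $X$.

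## A Analysis of PDEP with Random Leaders

### A.1 Proof of Theorem 1

**Proof:** In each group choose one row as *leader*, uniformly and independently of the permutation. Let $D$ be the number of rows of the permuted table whose $Y$ value differs from that of their leader. We average $D$ in two orders.

*Fix the permutation.* The leader of any given row is a uniform member of that row's group. So a uniformly chosen row and its leader are distributed as $R,S$ in Definition 1, and the mean of $D/N$ is $1-pdep(X,Y)$ for the permuted table.

*Fix the leaders instead.* The $K$ leaders agree with themselves, and each of the other $N-K$ rows is compared with a different row. Any two different rows receive their $Y$ values from a uniformly random pair of different original rows. They therefore disagree with a probability $q$ that depends neither on the two rows nor on $X$. So the mean of $D$ is $(N-K)q$.

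Both orders give $E[D]$, and hence

$$N\bigl(1-E[pdep(X,Y)]\bigr)=(N-K)\,q. \tag{4}$$

This holds for every field $X$, with the same $q$. For a constant field it reads

$$N\bigl(1-pdep(Y)\bigr)=(N-1)\,q. \tag{5}$$

Substituting $q$ from (5) into (4) gives

$$1-E[pdep(X,Y)]=\frac{N-K}{N-1}\,\bigl(1-pdep(Y)\bigr),$$

which is (2). End of Proof.

### A.2 Checking a sample dataset

Table 1 shows the data of Piatetsky-Shapiro and Matheus, with one possible choice of leaders.

Table 1: Sample data with three leaders

| Row | $X$ | $Y$ | Leader's row | Disagrees with leader |
|---|---|---|---|---|
| 1 | 1 | 1 | 1 | no |
| 2 | 1 | 1 | 1 | no |
| 3 | 2 | 1 | 3 | no |
| 4 | 2 | 2 | 3 | yes |
| 5 | 3 | 2 | 5 | no |

Before randomization, every choice of leaders gives one disagreement in five rows, so $pdep(X,Y)=0.8$. Since $pdep(Y)=0.52$, equation (5) gives $q=0.6$. After randomization only rows 2 and 4 can disagree with the leaders shown, so the expected number of disagreements is $2q=1.2$. Thus $E[pdep(X,Y)]=1-1.2/5=0.76$, the value that the original paper obtains by classifying all 120 permutations.
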